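\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newcommand{\qedb}{\hfill\ensuremath{\square}}
\newcommand{\umax}{u_i^{\sf max}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A Short Proof of the Market Equilibrium Theorem for
Multi-Resource Allocation in Fog Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fog computing market of Nguyen, Le, and Bhargava, services with
positive budgets buy divisible resources, and the utility of a service is a
sum of Leontief functions truncated at a positive limit. Their main theorem
says that non-wasteful and frugal market equilibria exist, that the
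equilibrium allocations are exactly the optima of a generalized
Eisenberg--Gale program, that the equilibrium utilities are unique, and that
each service exhausts its budget or reaches its limit. We give a short,
self-contained proof of the whole theorem. The idea is to scale the total
budget to one and to price each resource at the $n$-th power of its load. The
budget constraints then imply the capacity constraints and bound the prices,
and the market clears as $n\to\infty$. The rest of the theorem follows from one
identity. The proof uses compactness and elementary calculus, and no multiplier
rule, duality theorem, separation theorem, or fixed-point theorem.
\end{abstract}

\section{Introduction}

A fog network consists of many small fog nodes (FN), each offering limited
amounts of several resources, such as processing, memory, and bandwidth. A
service needs these resources in fixed proportions at any one FN, but it can
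spread its requests over many FNs, and it has only a bounded number of requests.
Nguyen, Le, and Bhargava \cite{NLB} treat the sharing of such a network as a
Fisher market. Each service holds a budget, each resource carries a price, and
the allocation is chosen to be a \textit{market equilibrium} (ME).

Bounded demand makes the utilities satiable, so the classical theory of
Eisenberg and Gale \cite{EG,Eis} does not describe all the equilibria. Some
of them give a service more than it can use, or make it buy from a needlessly
expensive FN. The main theorem of \cite{NLB}, Theorem~3.4 there, shows that the
equilibria without these two defects, called \textit{non-wasteful} and
\textit{frugal}, are exactly the optima of a convex program.

The difficulty in the theorem is to produce prices. The proof in \cite{NLB}
obtains them from Slater's condition and the Karush--Kuhn--Tucker (KKT)
theorem. It translates four families of multipliers into market conditions,
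rebuilds the multipliers from an equilibrium for the converse, and treats
uniqueness separately. The proofs of related characterizations that we know
also draw their prices from the KKT theorem or from Lagrangian duality.

Here the prices come from a formula. Scale the capacities and the total budget
to one, forget the capacity constraints, and charge $\ell_k^{\,n}$ per unit of a
resource $k$ whose load is $\ell_k$. If no service overspends, the revenue
$\sum_k \ell_k^{\,n+1}$ is at most one. Hence no resource is overloaded and no
price exceeds one. Moreover, a resource whose load stays away from one becomes
free as $n\to\infty$. Power penalties are a known algorithmic tool
\cite{DFO,CMP}. Our contribution is the use of this revenue bound to obtain a
complete elementary proof, which has three steps.
\begin{itemize}
\item \textit{Demand.} A two-step inequality identifies the frugal,
non-wasteful, optimal purchases of one service with the maximizers of a concave
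surplus function.
\item \textit{Existence.} Power pricing yields one equilibrium, with no
constraint qualification and no appeal to duality.
\item \textit{Characterization.} One identity then gives both directions of the
theorem at once, and uniqueness as well.
\end{itemize}

Section~\ref{model} recalls the market, and Section~\ref{sol} contains the
entire proof. Section~\ref{related} compares it with earlier proofs and credits
the ideas it borrows, and Section~\ref{concl} concludes. The appendices, on
which the proof does not depend, recover the multipliers of \cite{NLB} and work
through an example.

\section{System Model and Problem Formulation}
\label{model}

\subsection{System Model}

There are finitely many services $i$, FNs $j$, and resource types $r$. Each pair
$k=(j,r)$ is a divisible resource, and $K$ is the number of such pairs. As in
\cite{NLB}, units are chosen so that every capacity is one. A \textit{bundle} is
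a vector in $\mathbb{R}^K_{\ge0}$. An \textit{allocation} $X=(x_i)_i$ gives a
bundle $x_i$ to each service, and its \textit{load} is $\ell(X)=\sum_i x_i$.

Service $i$ has a budget $B_i>0$, a utility limit $0<\umax<\infty$, and a
nonempty set $\cA_i$ of acceptable FNs. One of its requests consumes
$a_{i,j,r}\ge0$ units of type $r$ when processed at $j\in\cA_i$. The
\textit{base demand} $a_{i,j}$ is the bundle with these entries at FN $j$ and
zeros elsewhere; we assume $a_{i,j}\ne0$. For service $i$, the index $j$ always
ranges over $\cA_i$. The basic setting of \cite{NLB} is the case in which every
FN is acceptable and every $a_{i,j,r}$ is positive.

\subsection{Service Utility Model}

A bundle $x$ lets service $i$ process
$y_{i,j}(x)=\min_{r:\,a_{i,j,r}>0} x_{j,r}/a_{i,j,r}$ requests at FN $j$, and its
utility is
\begin{equation}
u_i(x)=\min\Big\{\sum_j y_{i,j}(x),\ \umax\Big\}.
\end{equation}
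The bundles that the service can use in full form the simplex
\begin{equation}
\cX_i=\Big\{\sum_j y_j\,a_{i,j}\ :\ y\ge0,\ \sum_j y_j\le\umax\Big\}.
\end{equation}
On $\cX_i$ we have $y_{i,j}(x)=y_j$, so $u_i(x)=\sum_j y_j$ is linear there. Put
$\cX=\prod_i\cX_i$.

\subsection{Fog Computing Resource Allocation Problem}

Given prices $p\in\mathbb{R}^K_{\ge0}$, service $i$ faces the problem
\begin{equation}
\label{buyer}
\underset{x\ge0}{\text{maximize}}\ \ u_i(x)\quad
\text{subject to}\ \ p\cdot x\le B_i .
\end{equation}
Its least cost per request is $q_i(p)=\min_j p\cdot a_{i,j}$. A bundle is
\textit{frugal} for $i$ if it contains resources only of FNs that attain this
minimum.

\begin{definition}
\label{def}
A pair $(p,X)$ with $p\ge0$ and $\ell_k(X)\le1$ for all $k$ is an ME if
\begin{itemize}
\item each $x_i$ solves (\ref{buyer}) (\textit{service satisfaction}), and
\item $p_k\,(1-\ell_k(X))=0$ for all $k$ (\textit{market clearing}).
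\end{itemize}
It is a \textit{non-wasteful and frugal} ME (NFME) if, in addition, each $x_i$
lies in $\cX_i$ and is frugal for $i$.
\end{definition}

Non-wastefulness in \cite{NLB} also asks that the unallocated resources be of no
use to any service. This is automatic in an ME: those resources are free, and
each $x_i$ already solves (\ref{buyer}).

\section{Solution Approach}
\label{sol}

\subsection{The Generalized Eisenberg--Gale Program}

Write $f_i=B_i\ln u_i$, with $\ln0=-\infty$. This function is concave on
$\cX_i$. The program of \cite{NLB} is
\begin{equation}
\label{GEG}
\begin{aligned}
\underset{X\in\cX}{\text{maximize}}\quad & F(X)=\sum_i f_i(x_i)\\
\text{subject to}\quad & \ell_k(X)\le1,\quad\forall k .
\end{aligned}
\end{equation}
In \cite{NLB}, the condition $X\in\cX$ is spelled out as
$x_{i,j,r}=u_{i,j}a_{i,j,r}\ge0$ and $\sum_j u_{i,j}\le\umax$. Define the
\textit{surplus} of service $i$ and the dual function for the capacity
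constraints by
\begin{align}
S_i(p,x)&=f_i(x)-p\cdot x,\\
G(p)&=\sum_k p_k+\sum_i\max_{z\in\cX_i}S_i(p,z).
\end{align}

\subsection{Demand of a Single Service}

Every bundle $x$ dominates $\sum_j y_{i,j}(x)\,a_{i,j}$, so
\begin{equation}
\label{cost}
p\cdot x\ \ge\ \sum_j y_{i,j}(x)\,(p\cdot a_{i,j})\ \ge\ q_i(p)\,u_i(x).
\end{equation}
For $x\in\cX_i$, equality holds throughout exactly when $x$ is frugal. The
largest $t\le\umax$ with $q_i(p)\,t\le B_i$ is
\begin{equation}
\label{demand}
d_i(p)=\frac{B_i}{\max\{q_i(p),\ B_i/\umax\}},
\end{equation}
which is positive and continuous on all of $\mathbb{R}^K_{\ge0}$.

\begin{lemma}
\label{one}
\textit{For $p\ge0$ and $x\in\cX_i$, the following are equivalent:}
\begin{itemize}
\item[(a)] \textit{$x$ is frugal and solves (\ref{buyer});}
\item[(b)] \textit{$p\cdot x=q_i(p)\,u_i(x)$ and $u_i(x)=d_i(p)$;}
\item[(c)] \textit{$x$ maximizes $S_i(p,\cdot)$ over $\cX_i$.}
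\end{itemize}
\end{lemma}

\textit{Proof.} Let $q=q_i(p)$ and $d=d_i(p)$. Some bundle in $\cX_i$ satisfies
(b), namely $d\,a_{i,j}$ for a cheapest FN $j$. Any bundle satisfying (b) costs
$qd\le B_i$, and by (\ref{cost}) no affordable bundle has utility above $d$.
Thus (a) is equivalent to (b).

The function $B_i\ln t-qt$ has derivative $B_i/t-q$, so $d$ is its only
maximizer on $[0,\umax]$. By (\ref{cost}), every $z\in\cX_i$ therefore satisfies
\[
S_i(p,z)\le B_i\ln u_i(z)-q\,u_i(z)\le B_i\ln d-qd .
\]
Both inequalities are tight exactly when $z$ satisfies (b), and such a $z$
exists. Thus (b) is equivalent to (c). \qedb

\subsection{Existence through Power Pricing}

\begin{proposition}
\label{exist}
\textit{The market of Section~\ref{model} has an NFME.}
\end{proposition}

\textit{Proof.} Scaling all budgets and prices by a common positive factor
preserves Definition~\ref{def}, so assume $\sum_iB_i=1$. Fix an integer
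$n\ge1$, put $P(\ell)=\sum_k\ell_k^{\,n+1}/(n+1)$, and let $X$ maximize
\begin{equation}
\label{pen}
F(X)-P(\ell(X))
\end{equation}
over the compact set $\cX$, with no capacity constraints. The maximum is
attained and finite, because the exponential of (\ref{pen}) is continuous and
not identically zero. Let $\ell=\ell(X)$ and $p=\nabla P(\ell)$, that is,
$p_k=\ell_k^{\,n}$.

Take a service $i$ and a bundle $z\in\cX_i$ with $u_i(z)>0$, and let $h=z-x_i$.
For $0<t\le1$, concavity of $f_i$ and maximality of $X$ give
\begin{align*}
f_i(z)-f_i(x_i)&\le\frac{f_i(x_i+th)-f_i(x_i)}{t}\\
&\le\frac{P(\ell+th)-P(\ell)}{t}.
\end{align*}
The last quotient tends to $p\cdot h$ as $t\to0$. So $x_i$ satisfies (c) of
Lemma~\ref{one}, and hence (a) and (b). In particular no service overspends, and
\begin{equation}
\label{key}
\sum_k\ell_k^{\,n+1}=p\cdot\ell=\sum_i p\cdot x_i\le\sum_iB_i=1 .
\end{equation}
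It follows that all loads and all prices lie in $[0,1]$.

Now let $n\to\infty$. The pairs $(p,X)$ lie in the compact set
$[0,1]^K\times\cX$, so a subsequence converges to some $(p^*,X^*)$. The capacity
constraints and the equations (b) pass to the limit by continuity. Hence each
$x_i^*$ satisfies (a) at prices $p^*$. If $\ell_k(X^*)<\theta<1$, then
$p_k\le\theta^n$ far enough along the subsequence, so $p_k^*=0$. Thus the market
clears, and $(p^*,X^*)$ is an NFME. \qedb

\subsection{Characterization of the Equilibria}

It remains to pass from one equilibrium to all of them. We do so by showing that
$G(p)-F(X)$ measures the failure of $(p,X)$ to be an NFME. The result is
Theorem~3.4 of \cite{NLB}, with the role of the prices made explicit.

\begin{theorem}
\label{main}
\textit{In the market of Section~\ref{model}:}
\begin{enumerate}
\item \textit{An NFME exists.}
\item \textit{A pair $(p,X)$ is an NFME if and only if $X$ solves (\ref{GEG}) and
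$p$ minimizes $G$ over $\mathbb{R}^K_{\ge0}$. The NFME allocations are exactly
the optimal solutions of (\ref{GEG}).}
\item \textit{Each service has the same utility in every NFME.}
\item \textit{In every NFME, each service spends its whole budget or reaches its
utility limit.}
\end{enumerate}
\end{theorem}

\textit{Proof.} Proposition~\ref{exist} provides an NFME $(p^*,X^*)$, which is
part~1. For any $p\ge0$ and any $X$ feasible in (\ref{GEG}), the definitions
give
\begin{align}
G(p)-F(X)={}&\sum_i\Big[\max_{z\in\cX_i}S_i(p,z)-S_i(p,x_i)\Big]\nonumber\\
&+\sum_k p_k\big(1-\ell_k(X)\big).\label{gap}
\end{align}
Every term on the right is nonnegative. By Lemma~\ref{one}, they all vanish
exactly when $(p,X)$ is an NFME. Hence $F(X)\le G(p)$, with equality precisely
at the NFMEs. Since equality occurs at $(p^*,X^*)$, the maximum in (\ref{GEG})
and the minimum of $G$ are attained and equal. So equality holds precisely when
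$X$ and $p$ are both optimal, which proves part~2.

Let $(p,X)$ be any NFME. By part~2, $(p^*,X)$ is one too, so
Lemma~\ref{one}(b) gives $u_i(x_i)=d_i(p^*)$. This proves part~3. Finally, if
$u_i(x_i)=d_i(p)$ is below $\umax$, then (b) and (\ref{demand}) give
$p\cdot x_i=q_i(p)\,d_i(p)=B_i$. This proves part~4. \qedb

\textbf{Remark 1}: In \cite{NLB}, the prices are the KKT multipliers of the
capacity constraints. These are the same vectors as the minimizers of $G$.
Appendix~\ref{mult} checks this directly and gives formulas for the other
multipliers.

\textbf{Remark 2}: Suppose that some service has $\umax=\infty$. Replace this
limit by a finite number larger than its utility for the whole resource pool.
The program (\ref{GEG}) does not change. Neither do the NFMEs, since any bundle
within the capacities is strictly worse than the same bundles as before. So
parts 1, 3, and 4, and the description of the allocations in part~2, also hold
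when some limits are infinite.

\textbf{Remark 3}: For each $n$, the pair $(p,X)$ in the proof of
Proposition~\ref{exist} meets every requirement of an NFME except possibly
market clearing. For $0\le s\le1$ we have
$(n+1)s^n(1-s)\le(1+s+\dots+s^n)(1-s)\le1$. So, when $\sum_iB_i=1$, the unsold
resources are worth at most $K/(n+1)$, and by (\ref{gap}) the value $F(X)$ is
within $K/(n+1)$ of the optimum of (\ref{GEG}). Appendix~\ref{toy} gives an
example.

\section{Related Work}
\label{related}

Eisenberg and Gale \cite{EG} described the equilibria of linear Fisher markets
by a convex program, and Eisenberg \cite{Eis} extended the description to
concave homogeneous utilities. Utility limits were added independently by Bei
\textit{et al.} \cite{BGHM}, for linear utilities, and by Cole \textit{et al.}
\cite{CDG}, for linear, Leontief, and constant elasticity of substitution
utilities. Proposition~1 of \cite{BGHM} is the case of Theorem~\ref{main} with
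one resource type. Its proof and the proof in \cite{NLB} share one plan: invoke
the KKT theorem, interpret the multipliers, rebuild them for the converse, and
use strict concavity for uniqueness. In Section~\ref{sol}, the constraints of
each service stay inside $\cX_i$ and need no multipliers, the two directions are
a single equality case, and uniqueness is read off from (\ref{demand}).

The maximizers of the surplus $S_i$ are known as the \textit{Gale demand}
\cite{NS,GHV,GTV}. Garg, Husi\'c, and V\'egh \cite{GHV} observe, through the KKT
conditions, that for capped linear utilities it corresponds to the modest and
thrifty bundles, which are the non-wasteful and frugal ones in our terms.
Lemma~\ref{one} is this observation for the present utilities, with a direct
proof, and (\ref{gap}) is the usual decomposition of a duality gap. The most
economical earlier route that we know is the one recalled by Garg, Tao, and
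V\'egh \cite{GTV}: by Lagrangian duality, a Nash welfare optimum gives every
agent a Gale demand at suitable prices. That route leaves the existence of
prices to the strong duality theorem, whose standard proof needs a separating
hyperplane and a constraint qualification to show that the hyperplane is not
vertical \cite[Sec.~5.3.2]{BV}. Proposition~\ref{exist} does without both.

The penalty (\ref{pen}) also has a history. Kelly, Maulloo, and Tan \cite{KMT}
replace link capacities by load-dependent prices in network rate control.
Diakonikolas, Fazel, and Orecchia \cite{DFO} and Criado, Mart\'inez-Rubio, and
Pokutta \cite{CMP} use the same power penalty, up to a constant factor, in
approximation algorithms for fair packing. In particular,
\cite[Prop.~2.4]{DFO} shows that the penalized optimum is feasible and nearly
optimal when the exponent and the factor are suitably tuned. Tao, Xing, and
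Zheng \cite{TXZ} subtract a convex production cost from the Eisenberg--Gale
objective and characterize the resulting equilibria for homogeneous utilities by
KKT arguments. Obtaining multipliers as limits of penalty gradients is the
method of McShane's proof of the multiplier rule \cite{McS}. In that general
setting, the multipliers must be normalized, and a further condition is needed
to keep the weight of the objective from vanishing. In the market, the single
line (\ref{key}) makes these steps unnecessary and gives feasibility for every
$n$.

\section{Conclusion}
\label{concl}

We have reproved the equilibrium theorem of Nguyen, Le, and Bhargava in full by
elementary means. Under power pricing with unit total budget, the budgets alone
keep loads and prices in the unit interval, so one compactness argument produces
an equilibrium. That equilibrium closes the gap in (\ref{gap}), which then
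identifies all the non-wasteful and frugal ones.

\appendix

\subsection{Recovery of the Multipliers}
\label{mult}

With $u_i=\sum_j u_{i,j}$, the Lagrangian used in \cite{NLB} is
\begin{align*}
L={}&\sum_i B_i\ln u_i+\sum_k p_k\big(1-\ell_k(X)\big)\\
&+\sum_i\mu_i(\umax-u_i)+\sum_{i,j,r}\gamma_{i,j,r}\,x_{i,j,r}\\
&+\sum_{i,j,r}\lambda_{i,j,r}\,(x_{i,j,r}-u_{i,j}a_{i,j,r}),
\end{align*}
where $p,\mu,\gamma\ge0$. We check that $(p,X)$ is an NFME if and only if it
extends to a KKT point of $L$.

Given an NFME, set $u_{i,j}=y_{i,j}(x_i)$ and
\begin{align*}
\mu_i&=B_i/d_i(p)-q_i(p),\\
\gamma_{i,j,r}&=\big(p\cdot a_{i,j}-q_i(p)\big)\,a_{i,j,r}/\|a_{i,j}\|_2^2,\\
\lambda_{i,j,r}&=p_{j,r}-\gamma_{i,j,r}.
\end{align*}
The last line is stationarity in $x_{i,j,r}$. Also
$\sum_r\lambda_{i,j,r}a_{i,j,r}=q_i(p)=B_i/u_i-\mu_i$, which is stationarity in
$u_{i,j}$. By (\ref{demand}), $\mu_i\ge0$, and $\mu_i>0$ only if $u_i=\umax$.
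Clearly $\gamma\ge0$, and frugality gives $\gamma_{i,j,r}x_{i,j,r}=0$.
Complementary slackness for $p$ is market clearing.

Conversely, at a KKT point the function $L$, which is concave in the primal
variables, is stationary and hence maximal. Its value there is $F(X)$, by
feasibility and complementary slackness. At any $X'\in\cX$ with positive
utilities, taking $u_{i,j}=y_{i,j}(x_i')$, we have
$L\ge\sum_kp_k+\sum_iS_i(p,x_i')$. Maximizing over $X'$ gives $F(X)\ge G(p)$, so
$(p,X)$ is an NFME by (\ref{gap}).

\subsection{Example with Two Services and One Resource}
\label{toy}

Consider the market of \cite[Appendix~F]{NLB}. It has one resource and two
services with equal budgets, base demands $0.2$ and $0.1$, and utility limits
$1$ and $10$. Scale both budgets to $1/2$. By Lemma~\ref{one}, at a price $p>0$
the services buy
\[
x_1=\min\{0.2,\ 1/(2p)\},\qquad x_2=\min\{1,\ 1/(2p)\}.
\]
Under power pricing, (\ref{key}) gives $p\le1$ and $\ell\le1$. So $x_1=0.2$ and
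$x_2=1/(2p)$, and the load solves $\ell^{\,n}(\ell-0.2)=1/2$. For $n=1$ this
gives $\ell=p\approx0.814$. Since $\ell^{\,n}\ge1/2$ for every $n$, the load
tends to $1$. Hence $(x_1,x_2)\to(0.2,\,0.8)$ and $p\to5/8$. Restoring the
original unit budgets doubles the price to $1.25$, which is the equilibrium
found in \cite{NLB}.

\end{document}
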